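\documentclass[10pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The GDOF of the 3-user partially asymmetric MIMO Gaussian interference channel with $2M\le N<3M$:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short derivation of the per-user generalized degrees of freedom (GDOF) of the 3-user partially asymmetric $M\times N$ Gaussian interference channel studied by Bae, Lee and Kang. It is assumed that $2M\le N<3M$ and that the channel matrices at each receiver are in general position. The symmetric capacity is found within $\mathcal{O}(1)$ for all cross-link exponents $\alpha_1\ge\alpha_2>0$, by one argument for all interference regimes. The converse is a single inequality evaluated at four points, and it needs no deterministic model, choice of side information, or entropy power inequality. Achievability follows from one explicit rate allocation. The result equals the formula of Bae, Lee and Kang outside two adjacent triangles in the $(\alpha_1,\alpha_2)$ plane. Inside these triangles their formula is shown to be strictly too large, and the missing term is supplied.
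\end{abstract}

\section{Introduction}
\label{sec:intro}
Much of what is known about the Gaussian interference channel (GIC) comes from approximating its capacity at high signal-to-noise ratio (SNR). Etkin, Tse and Wang~\cite{ETW} introduced the generalized degrees of freedom (GDOF) for this purpose. For two single-antenna users, they showed that the Han--Kobayashi (HK) scheme~\cite{HK} is GDOF optimal when each private message reaches the unintended receiver at the noise level.

The property behind this result goes back to the deterministic channel of El Gamal and Costa~\cite{EC}: a receiver which knows its own signal can observe the interference. Gou and Jafar~\cite{GJ} noticed that the property survives with more users if a receiver has enough antennas to separate the interferers, and they found the GDOF of a class of symmetric channels with multiple receive antennas. Multiple-input multiple-output (MIMO) channels are studied in~\cite{KV} for two users and in~\cite{MM} for symmetric networks.

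Bae, Lee and Kang~\cite{BLK} considered a 3-user \textit{partially asymmetric} MIMO GIC with $M$ antennas per transmitter and $N$ antennas per receiver, where $2M\le N<3M$. Each user has two cross links, with exponents $\alpha_1$ and $\alpha_2$. Their main result~\cite[Theorems 4--6]{BLK} is a GDOF formula, with an $\mathcal{O}(1)$ capacity approximation, in three regimes. Their scheme is a three-layer HK scheme of the type used by Bresler, Parekh and Tse~\cite{BPT}. Their converse builds a deterministic model for each regime and reads off side information for each bound. The bounds are then evaluated with Gaussian extremal inequalities and conditional covariance matrices. We know of no other derivation for $\alpha_1\neq\alpha_2$.

We determine the symmetric capacity of this channel within $\mathcal{O}(1)$ in all three regimes at once, for matrices in general position in the sense of~\eqref{eq:rank} below. The formula of~\cite{BLK} cannot be proved exactly as printed, because it is false on two triangles of exponents. For example, with $M=1$, $N=2$ and $(\alpha_1,\alpha_2)=(0.9,0.6)$ it gives $0.8$, while the GDOF is $0.775$. Theorem~\ref{thm:main} proves the formula at every point outside these triangles and gives the correct value inside them.

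The main simplification is in the converse. Given a code, we record how much information its codewords deliver over an interference-free link, as a function of the SNR exponent of that link. Lowering the SNR exponent of a receiver with $N$ antennas by $t$ can remove at most $Nt$ degrees of freedom. This gives one inequality for the recorded function, and every outer bound follows by choosing $t$.

Several ingredients are not new. The layers and their power exponents are those of~\cite{BLK}, and the separation of the two interferers is the idea of~\cite{GJ}. Lemma~\ref{lem:cmp} uses the standard way of degrading a vector Gaussian channel by a contraction, as in~\cite{SCKP}. The insensitivity of noisy entropies to a change of basis is used in~\cite{WSJ}. The closest converse in spirit is that of Davoodi and Jafar~\cite{DJ}, who bound entropy differences by differences of power levels. They treat symmetric channels with finite precision channel knowledge at the transmitters, by means of aligned image sets. Here the channel is known exactly and the comparison is elementary.

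Section~\ref{sec:ch} fixes the model, and Section~\ref{sec:lev} proves the inequality for the converse. Section~\ref{sec:gau} proves the theorem and compares it with~\cite{BLK} in each regime. Section~\ref{sec:con} contains closing remarks.

\paragraph{Notation}
Vectors are underlined. For matrices, $A^H$ is the conjugate transpose, $|A|$ is the determinant, and $A\preceq B$ means that $B-A$ is positive semidefinite. Logarithms have base 2, and $x^+=\max\{x,0\}$. The symbol $\mathcal{O}(1)$ denotes a quantity bounded by a constant which depends only on the channel matrices. We write $x\lesssim y$, or $y\gtrsim x$, if $x\le y+\mathcal{O}(1)/\log\rho$, where $\rho\ge2$ is the SNR.

\section{Channel model and preliminaries}
\label{sec:ch}
Let $2M\le N<3M$ and $\alpha_1\ge\alpha_2>0$. Receiver $i\in\{1,2,3\}$ observes
\begin{equation}
\label{eq:ch}
\underline{y}_i=\sum_{j=1}^3\rho^{e_{ji}/2}H_{ji}\underline{x}_j+\underline{z}_i,
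\end{equation}
where
\[
e_{11}=e_{22}=e_{33}=1,\qquad e_{12}=e_{23}=e_{31}=\alpha_1,\qquad e_{13}=e_{21}=e_{32}=\alpha_2 .
\]
Thus each transmitter and each receiver has one link of each type: direct, stronger cross, and weaker cross. The $N\times M$ matrices $H_{ji}$ are fixed and known to everyone, and the noise is i.i.d.\ $\mathcal{CN}(\underline{0},I)$. The messages are independent, and each transmitter has average power at most $M$. The factors $\rho^{e_{ji}}$ are power gains. They are printed as amplitudes in~\cite[(1)]{BLK}, but the rate calculations there use them as power gains.

With $\mathcal{C}$ the capacity region, the symmetric capacity and the per-user GDOF are
\[
C_{sym}=\max_{(R_1,R_2,R_3)\in\mathcal{C}}\min\{R_1,R_2,R_3\},\qquad
d_{sym}=\lim_{\rho\to\infty}\frac{C_{sym}}{\log\rho}.
\]

We assume that the matrices are in \textit{general position}, which means that at each receiver $i$
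\begin{equation}
\label{eq:rank}
\operatorname{rank}[H_{ji}\ \ H_{ki}]=2M\quad\text{for all }j\ne k,\qquad
\operatorname{rank}[H_{1i}\ \ H_{2i}\ \ H_{3i}]=N.
\end{equation}
This holds for almost all matrices. Non-degeneracy is worded in~\cite{BLK} as full rank of each $H_{ji}$, but the determinant expansion used there~\cite[Lemma 1]{BLK} needs the joint ranks in~\eqref{eq:rank}.\footnote{Individual full rank is not enough for the result. If $M=1$, $N=2$ and all nine vectors are equal, the channel is scalar, and the one-sided bound of~\cite{ETW} gives $2d_{sym}\le2-\alpha_1$ for $\alpha_1<1$. At $(\alpha_1,\alpha_2)=(0.4,0.1)$ this is $d_{sym}\le0.8$, while the formula of~\cite{BLK} gives $0.9$.}
We fix $\kappa\ge1$ such that, at every receiver $i$,
\begin{equation}
\label{eq:kappa}
H^HH\preceq\kappa I,\qquad I\preceq\kappa\,G^HG,
\end{equation}
where $H=[H_{1i}\ H_{2i}\ H_{3i}]$ and $G$ is $H$ with the block $H_{ii}$ deleted. The number of dimensions which a receiver lacks is denoted by
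\[
D=3M-N,\qquad 0<D\le M.
\]

We use the random coding theorem for the Gaussian multiple access channel~\cite[Chs.~4 and 9]{EK} in the following form. Finitely many independent messages with rates $R'_l$ are encoded by independent random codebooks with i.i.d.\ symbols $\underline{v}_l\sim\mathcal{CN}(\underline{0},I)$. A receiver observes $\sum_lA_l\underline{v}_l$ in independent i.i.d.\ Gaussian noise with nonsingular covariance $\Sigma$. Suppose that
\begin{equation}
\label{eq:mac}
\sum_{l\in\mathcal{S}}R'_l<\log\Big|\Sigma+\sum_{l\in\mathcal{S}}A_lA_l^H\Big|-\log|\Sigma|
\end{equation}
for every nonempty set $\mathcal{S}$ of messages. Then the error probability of joint decoding, averaged over the codebooks, tends to zero with the block length.

\section{Signal-level modeling}
\label{sec:lev}
We write a block of $n$ vectors as a matrix with $n$ columns. For a random block $X$ of finite power and a matrix $A$, let
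\[
J_X(A)=\frac1nI(X;AX+Z).
\]
Here and below, $Z$ is independent noise of the appropriate size with i.i.d.\ $\mathcal{CN}(0,1)$ entries.

\begin{lemma}
\label{lem:cmp}
If $A$ has $m$ rows, $\lambda\ge1$, and $A^HA\preceq\lambda B^HB$, then $J_X(A)\le J_X(B)+m\log\lambda$.
\end{lemma}
\begin{proof}
The map $B\underline{v}\mapsto\lambda^{-1/2}A\underline{v}$ is a well defined contraction on the range of $B$. Extending it by zero on the orthogonal complement gives a matrix $T$ with $TB=\lambda^{-1/2}A$ and $TT^H\preceq I$. Multiply the output of the channel $B$ by $T$ and add independent Gaussian noise with covariance $I-TT^H$. This produces the channel $\lambda^{-1/2}A$. By data processing,
\begin{align*}
nJ_X(B)&\ge I(X;AX+\sqrt\lambda Z)=h(AX+\sqrt\lambda Z)-h(Z)-nm\log\lambda\\
&\ge h(AX+Z)-h(Z)-nm\log\lambda=nJ_X(A)-nm\log\lambda .
\end{align*}
The second inequality holds because adding independent noise does not decrease entropy.
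\end{proof}

Now take an achievable rate triple, and let $R$ be its smallest rate. By Fano's inequality, there is a code of some length $n$ whose independent input blocks $X_i$ and output blocks $Y_i$ satisfy
\begin{equation}
\label{eq:fano}
R\le\frac1nI(X_i;Y_i)+1,\qquad i=1,2,3.
\end{equation}
For real $s$, define
\[
F_j(s)=J_{X_j}(\rho^{s/2}I),\qquad
g(s)=Ms-\frac{F_1(s)+F_2(s)+F_3(s)}{3\log\rho},\qquad
\eta=M-\frac{R}{\log\rho}.
\]
The number $\eta$ is the loss of the code relative to an interference-free link. The value $g(s)$ measures how much of the top $s$ signal levels the code leaves unused.

\begin{lemma}
\label{lem:key}
The function $g$ has the following properties.
\begin{enumerate}
\item[(a)] $0\le g(s')-g(s)\le M(s'-s)$ for $s\le s'$.
\item[(b)] $g(0)\gtrsim0$ and $g(1)\lesssim\eta$.
\item[(c)] For every $t\ge0$,
\begin{equation}
\label{eq:key}
\eta+g(\alpha_1)+g(\alpha_2)\gtrsim Dt+g(1-t)+g(\alpha_1-t)+g(\alpha_2-t).
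\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:cmp} with $\lambda=1$ and with $\lambda=\rho^{s'-s}$ gives $F_j(s)\le F_j(s')\le F_j(s)+M(s'-s)\log\rho$.

(b) The power constraint gives $F_j(0)\le M$, which is the capacity of $M$ parallel channels at unit SNR. For $\{i,j,k\}=\{1,2,3\}$, independence of the inputs and Lemma~\ref{lem:cmp} give
\[
\frac1nI(X_i;Y_i)\le\frac1nI(X_i;Y_i|X_j,X_k)=J_{X_i}(\rho^{1/2}H_{ii})\le F_i(1)+N\log\kappa .
\]
Combine this with~\eqref{eq:fano} and average over $i$.

(c) Fix a receiver $i$, and let $j,k$ be the other two indices. By the chain rule,
\begin{equation}
\label{eq:chain}
I(X_i;Y_i)=I(X_1,X_2,X_3;Y_i)-I(X_j,X_k;Y_i|X_i).
\end{equation}
Let $X$ be the three input blocks stacked, and let $\Lambda$ be block diagonal with blocks $\rho^{e_{li}/2}I$, $l=1,2,3$. Let $X'$ and $\Lambda'$ be the same objects with user $i$ deleted. By~\eqref{eq:kappa},
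\[
(H\Lambda)^H(H\Lambda)\preceq\kappa\rho^t(\rho^{-t/2}\Lambda)^2,\qquad
(\Lambda')^2\preceq\kappa\,(G\Lambda')^H(G\Lambda').
\]
Mutual information adds over parallel channels with independent inputs. Hence Lemma~\ref{lem:cmp} yields
\begin{align*}
\frac1nI(X_1,X_2,X_3;Y_i)&=J_X(H\Lambda)\le\sum_{l=1}^3F_l(e_{li}-t)+N\log(\kappa\rho^t),\\
\frac1nI(X_j,X_k;Y_i|X_i)&=J_{X'}(G\Lambda')\ge F_j(e_{ji})+F_k(e_{ki})-2M\log\kappa .
\end{align*}
Insert these bounds in~\eqref{eq:chain}, use~\eqref{eq:fano}, and average over $i$. Each transmitter has one link of each type. With $f(s)=Ms-g(s)$, we therefore obtain
\[
M-\eta+f(\alpha_1)+f(\alpha_2)\lesssim Nt+f(1-t)+f(\alpha_1-t)+f(\alpha_2-t).
\]
Since $D=3M-N$, this is~\eqref{eq:key}.
\end{proof}

\section{Gaussian IC}
\label{sec:gau}
Achievability needs only the lower half of the usual determinant expansion at high SNR (compare~\cite[Lemma 1]{BLK}), which we prove directly.

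\begin{lemma}
\label{lem:det}
Under~\eqref{eq:rank}, for every receiver $i$ and all real $u_1,u_2,u_3$,
\[
\log\Big|\sum_{j=1}^3\rho^{u_j}H_{ji}H_{ji}^H\Big|\ge\Big(M\sum_ju_j-D\min_ju_j\Big)\log\rho-\mathcal{O}(1).
\]
\end{lemma}
\begin{proof}
Suppose that $u_3$ is the smallest; the other cases are identical. By~\eqref{eq:rank}, the columns of $H_{1i}$ and $H_{2i}$ can be completed to an invertible matrix $U$ by $N-2M=M-D$ columns of $H_{3i}$. Dropping the remaining columns from the sum cannot increase the determinant, and it leaves $|UU^H|\,\rho^{Mu_1+Mu_2+(M-D)u_3}$.
\end{proof}

To treat all regimes together, we clip the cross exponents at 1 and record the excess:
\[
b=\min\{\alpha_2,1\},\qquad c=\min\{\alpha_1,1\},\qquad E=M(\alpha_1-c)+M(\alpha_2-b).
\]
We also put
\[
p=\min\{b,1-c\},\qquad q=\min\{b,c-b\},\qquad w=\min\{b,\max\{\alpha_1,1\}-b\}.
\]
These numbers are nonnegative, and $\max\{p,q\}\le w\le b$.

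\begin{theorem}
\label{thm:main}
Let $2M\le N<3M$ and $\alpha_1\ge\alpha_2>0$, and assume~\eqref{eq:rank}. Then the channel~\eqref{eq:ch} has $C_{sym}=(M-\delta)\log\rho+\mathcal{O}(1)$, and hence $d_{sym}=M-\delta$, where
\begin{equation}
\label{eq:delta}
\delta=\max\bigg\{D\min\{p,q\},\ \frac{Dw-E}{2},\ \frac{Db-E}{3},\ \frac{D(b+q)-2E}{4}\bigg\}.
\end{equation}
\end{theorem}
\begin{proof}
\mbox{}
\begin{enumerate}
\item Achievability
\begin{enumerate}
\item Codebook generation and encoding\\
Split the loss $\delta$ into
\begin{equation}
\label{eq:split}
\delta_1=\min\{\delta,\ 2\delta+E-Dq\},\qquad \delta_2=\delta-\delta_1=(Dq-E-\delta)^+.
\end{equation}
By~\eqref{eq:delta}, $0\le\delta\le Db$ and $2\delta+E\ge Dw\ge Dq$. Thus $0\le\delta_1\le Mb$ and $0\le\delta_2\le Dq\le M(c-b)$. The prelog factors
\[
r_1=Mb-\delta_1,\qquad r_2=M(c-b)-\delta_2,\qquad r_3=M(1-c)
\]
are therefore nonnegative, and their sum is $M-\delta$.

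Each transmitter sends the sum of three layers, drawn from independent Gaussian codebooks with covariances $\frac14I$, $\frac14\rho^{-b}I$ and $\frac14\rho^{-c}I$. Layer $l$ has rate $(r_l\log\rho-\gamma)^+$, where the constant $\gamma$ is chosen below. A layer of rate zero is not sent. If the sum violates the power constraint, zero is sent instead; the probability of this event tends to zero.

\item Decoding\\
Among the layers which are sent, each receiver jointly decodes all of its own, layers 1 and 2 of the stronger interferer, and layer 1 of the weaker interferer. Layer 3 is sent only if $c<1$, and then $c=\alpha_1$. Layers 2 and 3 are sent only if $b<1$, and then $b=\alpha_2$. So every undecoded layer arrives with exponent at most 0. Over the random codebooks, these layers and the background noise form independent i.i.d.\ Gaussian noise with covariance $I\preceq\Sigma\preceq(1+\kappa)I$.

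\item Error analysis\\
Fix a receiver $i$ and a nonempty set $\mathcal{S}$ of layers which it decodes. Let $u_j$ be the received exponent of the first layer of transmitter $j$ in $\mathcal{S}$, with $u_j=0$ if there is none. Since $\Sigma\succeq I\succeq\kappa^{-1}\sum_jH_{ji}H_{ji}^H$, the first matrix in~\eqref{eq:mac} dominates $\frac1{4\kappa}\sum_j\rho^{u_j}H_{ji}H_{ji}^H$.

Let the \textit{slack} $\sigma_j$ be $Mu_j$ minus the sum of the prelog factors of the layers of transmitter $j$ in $\mathcal{S}$. By Lemma~\ref{lem:det}, condition~\eqref{eq:mac} holds for a sufficiently large $\gamma=\mathcal{O}(1)$ provided that
\begin{equation}
\label{eq:slack}
\sigma_1+\sigma_2+\sigma_3\ge D\min_ju_j .
\end{equation}
Given the first layer, the slack is smallest when $\mathcal{S}$ also contains all later decoded layers of that transmitter. This gives the following bounds.
\begin{center}
\begin{tabular}{|l|c|c|c|}
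\hline
\textbf{Link} & \textbf{First layer in $\mathcal{S}$} & $u_j$ & \textbf{Lower bound on $\sigma_j$}\\
\hline\hline
direct & 1 & $1$ & $\delta$\\
direct & 2 & $1-b$ & $\delta_2$\\
direct & 3 & $1-c$ & $0$\\
\hline
stronger cross & 1 & $\alpha_1$ & $\delta+M(\alpha_1-c)$\\
stronger cross & 2 & $\alpha_1-b$ & $\delta_2+M(\alpha_1-c)$\\
\hline
weaker cross & 1 & $\alpha_2$ & $\delta_1+M(\alpha_2-b)$\\
\hline
\end{tabular}
\end{center}
All slacks are nonnegative, so~\eqref{eq:slack} holds if some transmitter is absent from $\mathcal{S}$. Otherwise there are six cases, indexed by the first layers on the direct and the stronger cross link. It suffices to check that
\begin{align*}
(1,1)&:\ 2\delta+\delta_1+E\ge Db, & (1,2)&:\ 2\delta+E\ge D\min\{b,\alpha_1-b\},\\
(2,1)&:\ 2\delta+E\ge D\min\{b,1-b\}, & (2,2)&:\ \delta+\delta_2+E\ge Dq,\\
(3,1)&:\ \delta+\delta_1+E\ge Dp, & (3,2)&:\ \delta+E\ge D\min\{p,q\}.
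\end{align*}
Case $(3,2)$ follows from the first term of~\eqref{eq:delta}, cases $(1,2)$ and $(2,1)$ from the second term, and case $(2,2)$ from~\eqref{eq:split}. By the definition of $\delta_1$, case $(1,1)$ asks for $3\delta+E\ge Db$ and $4\delta+2E\ge D(b+q)$, which are the third and fourth terms. Case $(3,1)$ asks for $2\delta+E\ge Dp$, which holds because $w\ge p$, and for $3\delta+2E\ge D(p+q)$, which holds because
\[
\delta+(2\delta+E)\ge D\min\{p,q\}+Dw\ge D(p+q).
\]
The average error probability thus tends to zero at all three receivers, so some sequence of codebooks is reliable at all of them. The rate of each user is at least $(M-\delta)\log\rho-3\gamma$.
\end{enumerate}

\item Converse\\
Take any achievable rate triple, with $\eta$ and $g$ as in Section~\ref{sec:lev}. By Lemma~\ref{lem:key}(a) and (b), $g$ is nondecreasing, $g(s)\gtrsim0$ for $s\ge0$, and
\[
0\lesssim g(b)\le g(c)\lesssim\eta,\qquad g(\alpha_1)+g(\alpha_2)\le g(c)+g(b)+E .
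\]
For $0\le t\le b$, inequality~\eqref{eq:key} therefore gives
\[
\eta+g(b)+g(c)+E\gtrsim Dt+g(1-t)+g(\alpha_1-t).
\]
We evaluate this at four points.
\begin{itemize}
\item At $t=\min\{p,q\}$, we have $1-t\ge c$ and $\alpha_1-t\ge b$, so $\eta+E\gtrsim Dt$. If $E>0$, then $c=1$ and $t=0$. In either case $\eta\gtrsim D\min\{p,q\}$.
\item At $t=w$, one of $1-t$ and $\alpha_1-t$ is at least $b$, so $2\eta+E\gtrsim Dw$.
\item At $t=b$, dropping the last two terms gives
\begin{equation}
\label{eq:up}
2\eta+E\gtrsim Db-g(b),
\end{equation}
and hence $3\eta+E\gtrsim Db$.
\item At $t=q$, both $1-t$ and $\alpha_1-t$ are at least $b$, so
\begin{equation}
\label{eq:down}
2\eta+E\gtrsim Dq+g(b).
\end{equation}
Adding~\eqref{eq:up} gives $4\eta+2E\gtrsim D(b+q)$.
\end{itemize}
Thus $\eta\gtrsim\delta$, which means that $R\le(M-\delta)\log\rho+\mathcal{O}(1)$.\qedhere
\end{enumerate}
\end{proof}

The rest of this section writes out Theorem~\ref{thm:main}, under the same assumptions, in the three regimes of~\cite{BLK}. In each regime, the first three terms of~\eqref{eq:delta} give exactly the formula stated there.

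\subsection{Case of $\alpha_1\le1$}
Here $b=\alpha_2$, $c=\alpha_1$ and $E=0$, so
\begin{equation}
\label{eq:weak}
d_{sym}=M-D\max\bigg\{\min\{\alpha_2,\alpha_1-\alpha_2,1-\alpha_1\},\ \frac{\min\{\alpha_2,1-\alpha_2\}}{2},\ \frac{\alpha_2}{3},\ \frac{\min\{2\alpha_2,\alpha_1\}}{4}\bigg\}.
\end{equation}
Without its last term, this is~\cite[Theorem 4]{BLK}. The last term can exceed the second only if $\alpha_2>1/2$, and then it equals $\alpha_1/4$. It exceeds both the second and the third exactly when
\begin{equation}
\label{eq:tri1}
\alpha_1\le1,\qquad \alpha_1+2\alpha_2>2,\qquad 4\alpha_2<3\alpha_1 .
\end{equation}
These conditions force $\alpha_1>4/5$, so $\alpha_1/4>1-\alpha_1$ and the first term is exceeded as well. The two formulas therefore differ exactly on the triangle~\eqref{eq:tri1}, whose vertices are $(\frac45,\frac35)$, $(1,\frac12)$ and $(1,\frac34)$.

\subsection{Case of $\alpha_2\le1\le\alpha_1$}
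Here $b=\alpha_2$, $c=1$, $p=0$ and $E=M(\alpha_1-1)$, so
\begin{align}
d_{sym}=\min\bigg\{&M,\ \frac{M+M\alpha_1-D\min\{\alpha_2,\alpha_1-\alpha_2\}}{2},\nonumber\\
&\frac{2M+M\alpha_1-D\alpha_2}{3},\ \frac{2M+2M\alpha_1-D\min\{2\alpha_2,1\}}{4}\bigg\}.
\label{eq:mixed}
\end{align}
Without its last term, this is~\cite[Theorem 5]{BLK}. The last term is below the second exactly when $\alpha_1-\alpha_2<1/2$, which forces $\alpha_2>1/2$. It is below both the second and the third exactly when
\begin{equation}
\label{eq:tri2}
\alpha_1\ge1,\qquad \alpha_1-\alpha_2<\frac12,\qquad 2M(\alpha_1-1)<D(3-4\alpha_2).
\end{equation}
These conditions give $2E<D$, so the last term is below $M$ as well. The two formulas therefore differ exactly on the triangle~\eqref{eq:tri2}. Its vertices are $(1,\frac12)$, $(1,\frac34)$ and $(1+\theta,\frac12+\theta)$, where $\theta=D/(2M+4D)$.

\subsection{Case of $\alpha_2\ge1$}
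Here $b=c=1$ and $p=q=0$. Moreover $Dw\le M(\alpha_1-1)\le E$ and $(D-2E)/4\le(D-E)/3$. Hence $\delta=(D-E)^+/3$, and
\[
d_{sym}=\min\bigg\{M,\ \frac{N-2M+M\alpha_1+M\alpha_2}{3}\bigg\}.
\]
This is~\cite[Theorem 6]{BLK} with no change.

\subsection{Further interpretation of the GDOF}
The fourth term of~\eqref{eq:delta} comes from a conflict over the top layer, which all receivers decode. For a given total loss, inequality~\eqref{eq:up} requires the loss $g(b)$ in this layer to be large enough for all decoded layers to fit in $N$ dimensions. Inequality~\eqref{eq:down} requires it to be small enough that some loss is left for the lower layers. On the triangles~\eqref{eq:tri1} and~\eqref{eq:tri2}, the total loss claimed in~\cite{BLK} cannot meet both requirements. The triangles do not meet the line $\alpha_1=\alpha_2$, so the symmetric result of~\cite{GJ} is unaffected.

For a numerical example, let $M=1$ and $N=2$. At both $(\alpha_1,\alpha_2)=(0.9,0.6)$ and $(1.05,0.6)$, the formulas of~\cite{BLK} give $0.8$, while~\eqref{eq:weak} and~\eqref{eq:mixed} give $0.775$.

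The discrepancy can be traced to the achievability argument of~\cite{BLK}. Its decoding constraints (11e) and (11i) bound $R_{c1}+2R_{c2}$ and $3R_{c1}+2R_{c2}$, where $R_{c1}$ and $R_{c2}$ are the rates of the first two layers. Their sum bounds $4(R_{c1}+R_{c2})$, and this combination is absent from the list~\cite[(12)]{BLK}. At $(0.9,0.6)$, the Gaussian versions of the two constraints have prelog factors $0.9$ and $1.8$, and the private layer has prelog factor $0.1$. They allow at most $2.7/4+0.1=0.775$. By the converse of Theorem~\ref{thm:main}, no other scheme does better.

\section{Conclusion}
\label{sec:con}
For $2M\le N<3M$ and channel matrices in general position, the symmetric capacity of the 3-user partially asymmetric MIMO GIC has been determined within $\mathcal{O}(1)$. The converse rests on one comparison of Gaussian channels, which leads to the single inequality~\eqref{eq:key}. Achievability rests on the single rate split~\eqref{eq:split}. The conclusion of Bae, Lee and Kang that three message layers are GDOF optimal holds in every regime. Their formula holds outside the triangles~\eqref{eq:tri1} and~\eqref{eq:tri2}, and inside them the GDOF is given by the fourth term of~\eqref{eq:delta}.

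\end{document}
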